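\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\ov}{\overline}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathcal N}
\newcommand{\nar}{\mathrm{nar}}
\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\Rl}{\mathit{Rule}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Less}{\mathit{Less}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\lev}{\mathit{lev}}

\title{Implicit Resolution with Depth-Two Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit resolution refutation of a set of clauses $\Omega$ consists of a
circuit $\beta$ describing a decision tree and a resolution proof $\alpha$ that
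the tree refutes $\Omega$. Wang proved this system p-equivalent to Extended
Frege. We prove that the equivalence survives when $\beta$ has depth two, each
query depends on at most two earlier answers, and $\alpha$ is tree-like with
Horton--Strahler number at most $5$. Such an $\alpha$ can be found in polynomial
time, so it can be left out. As Wang's definition permits, our trees repeat
variables and their height exceeds the number of variables of $\Omega$. The
result disproves Wang's claim that implicit $AC^0$-resolution is p-equivalent to
$AC^0$-Frege.

We also show that depth-two circuits suffice for narrow implicit proofs in every
calculus with a repetition rule and at most two premises per rule. Combined with
known characterizations, this makes $G_1$ p-equivalent to dag-like resolution
described by depth-two circuits with correctness proofs of Horton--Strahler
number at most $7$.
\end{abstract}

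\section{Introduction}

No superpolynomial lower bound is known for Extended Frege, and no proof system
is known to be strictly stronger. One way to study a system of this strength is
to rebuild it from components that we understand well. The weaker the
components, the more such a description tells us about the source of the
strength.

Kraj\'{\i}\v{c}ek's implicit proofs \cite{Kra04} give descriptions of this kind.
A proof in the system $[P,Q]$ has two components. One is a circuit $\beta$ that
describes a possibly exponentially long $Q$-proof. The other is a $P$-proof
$\alpha$ that the description is correct. Wang \cite[Theorem 4.4]{Wang} proved
that one obtains exactly Extended Frege when $\beta$ describes a balanced
tree-like resolution refutation and $\alpha$ is a resolution proof. He named
this system implicit resolution.

Two recent papers carry the characterization upwards. Pudl\'ak and Thapen
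\cite{PT}, and independently Fleming, Grosser, Pitassi and Robere \cite{FGPR},
showed that describing dag-like resolution refutations gives the quantified
calculus $G_1$. Pudl\'ak and Thapen also showed that for $i\ge1$ narrow implicit
$G_i$, in which each line has polynomial size, is p-equivalent to $G_{i+1}$. In
all these results $\beta$ is an arbitrary circuit and $\alpha$ is a proof in
dag-like resolution or in Extended Frege. Moreover, \cite{Wang} and \cite{PT}
bring $\alpha$ down to resolution by hiding its extension variables in $\beta$,
as gates that do not affect the output. This suggests that the strength resides
in the gates of $\beta$. Indeed, \cite[Theorem 5.5]{Wang} asserts that restricting
$\beta$ to $AC^0$ reduces implicit resolution to $AC^0$-Frege.

Far below dag-like resolution lies tree-like resolution of bounded
Horton--Strahler number, which we call rank. Kullmann \cite{Kul} showed that
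refutations of any fixed rank can be found in polynomial time. Rank $1$ is unit
propagation and rank $2$ is the iterated failed literal test.

In this paper we weaken both components at once. Theorem \ref{t:main} shows that
implicit resolution remains p-equivalent to Extended Frege when every output of
$\beta$ is a DNF, every query depends on at most two earlier answers, and
$\alpha$ has rank at most $5$. No gates are hidden in $\beta$. Instead the tree
forces the answers along a branch to spell out the values of the extension
variables. To do so it repeats variables and its height exceeds the number of
variables being refuted, both of which the definition in \cite{Wang} allows.
Corollary \ref{c:false} shows that \cite[Theorem 5.5]{Wang} is false, even if
these two liberties are forbidden. For unrestricted $\beta$, Theorem
\ref{t:two} shows that the least sufficient rank is exactly $2$. Theorem
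\ref{t:gen} reduces $\beta$ to depth two in narrow implicit proofs, for every
calculus with repetition and at most two premises per rule. Corollary
\ref{c:G} deduces stronger forms of the characterizations in \cite{FGPR,PT}.

Section \ref{s:pre} recalls rank. Section \ref{s:circ} contains two lemmas on
reasoning about circuits in small rank. Section \ref{s:main} treats implicit
resolution and Section \ref{s:gen} treats narrow implicit proofs.

\section{Preliminaries}\label{s:pre}

Proof systems, p-simulation and p-equivalence $\equiv_p$ are as in \cite{CR}.
For a variable $p$ put $p^1:=p$ and $p^0:=\ov p$. A clause is a set of literals
and $\bot$ is the empty clause. We write $R$ for resolution with weakening and
$R^*$ for its tree-like version. Tautological clauses are never needed as
premises, so we regard them as derived for free.

A \emph{gate} $e\equiv l_1\lor\dots\lor l_q$ stands for its defining clauses
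$\ov e\lor l_1\lor\dots\lor l_q$ and $e\lor\ov{l_i}$, $i\le q$. Conjunction gates
are dual. The cases $q=0$ and $q=1$ give constants and copies. A \emph{circuit}
is an acyclic set of gates, and its outputs are distinct gates. Negations do not
count towards depth. A \emph{formula} is a circuit in which each gate is used at
most once.

An \emph{$ER$-refutation} of $\Omega$ is an $R$-refutation of $\Omega\cup D$,
where $D$ is a circuit whose inputs are variables of $\Omega$ and whose gates are
new variables. After a polynomial time transformation we may assume that all
gates of $D$ have the form $e\equiv l\lor l'$ and that weakening is not used. The
system $ER$ is p-equivalent to Extended Frege \cite{CR}.

The \emph{rank} of a binary tree is defined as follows. A leaf has rank $0$. A
node whose subtrees have ranks $r_0,r_1$ has rank $\max(r_0,r_1)$ if
$r_0\ne r_1$, and $r_0+1$ otherwise. The rank of an $R^*$-refutation is that of
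its tree of resolution steps.

\begin{defi}
Let $F$ be a set of clauses, $\rho$ a set of literals and $C$ a clause. We write
$F,\rho\vdash_k C$ if there is a decision tree of rank at most $k$ with the
following property. At each leaf, the set consisting of $\rho$, the negations of
the literals of $C$ and the answers on the branch either contains two
complementary literals or falsifies a clause of $F$. We omit $\rho$ when it is
empty.
\end{defi}

This relation is preserved when $F$, $\rho$ or $k$ grows. \emph{Unit
propagation} from $\rho$ repeatedly adds a literal of a clause whose other
literals are all false. It reaches a \emph{conflict} if it falsifies a clause or
obtains complementary literals.

\begin{lem}[Kullmann \cite{Kul}, see also \cite{GK}]\label{l:kul}
We have $F,\rho\vdash_1\bot$ iff unit propagation on $F$ from $\rho$ reaches a
conflict. For each fixed $k$, we have $F\vdash_k\bot$ iff $F$ has an
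$R^*$-refutation of rank at most $k$, and a polynomial time algorithm decides
this and outputs such a refutation when there is one.
\end{lem}

In particular $F\vdash_1C$ yields a short $R^*$-derivation of $C$ from $F$.

\begin{lem}\label{l:rank}\leavevmode
\begin{enumerate}[(a)]
\item If $F,\rho\cup\{l_1,\dots,l_{i-1}\}\vdash_k l_i$ for $i=1,\dots,q$ and
$F,\rho\cup\{l_1,\dots,l_q\}\vdash_k\bot$, then $F,\rho\vdash_{k+1}\bot$.
\item Let $\Phi\vdash_j\bot$ and let $\sigma$ substitute literals for the
variables of $\Phi$. If $F,\rho\vdash_k\sigma(C)$ for all $C\in\Phi$, then
$F,\rho\vdash_{j+k}\bot$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), query $l_1,\dots,l_q$ until one is false and continue with the
corresponding tree. If all are true use the last tree. A path with trees of rank
at most $k$ attached has rank at most $k+1$.

For (b), apply $\sigma$ to the tree for $\Phi$, and attach the tree for
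$\sigma(C)$ at each leaf that falsifies $C$. By induction on the first tree, the
rank of each of its nodes grows by at most $k$.
\end{proof}

\section{Small Rank Reasoning about Circuits}\label{s:circ}

Both lemmas of this section are versions of familiar arguments in which we keep
track of the rank. The first uses Tseitin's extension rule \cite{Tse} to give a
name to every line of a proof.

\begin{lem}\label{l:normal}
Let $\bot\notin\Omega$. From an $ER$-refutation of $\Omega$ one can compute in
polynomial time a circuit $D$ on the variables of $\Omega$, with all gates of
the form $e\equiv l\lor l'$, and gates $c_1,\dots,c_T$ of $D$ such that:
\begin{enumerate}[(i)]
\item for each $t$, unit propagation on $D$ from $c_1,\dots,c_{t-1},\ov{c_t}$
reaches a conflict or falsifies a clause of $\Omega$;
\item unit propagation on $D$ from $c_1,\dots,c_T$ reaches a conflict.
\end{enumerate}
In particular $\Omega\cup D\vdash_2\bot$.
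\end{lem}
\begin{proof}
Let $C_1,\dots,C_T,\bot$ be the given refutation of $\Omega\cup D_0$, with all
$C_t$ nonempty. For each $C_t=\{l_1,\dots,l_q\}$ add to $D_0$ the gates
$c_{t,1}\equiv l_1\lor l_1$ and $c_{t,i}\equiv c_{t,i-1}\lor l_i$ for $1<i\le q$,
and put $c_t:=c_{t,q}$. Call the result $D$.

Unit propagation along this chain derives all $\ov{l_i}$ from $\ov{c_t}$, and
$\ov{c_t}$ from all $\ov{l_i}$. It also derives $l_j$ from $c_t$ and the
$\ov{l_i}$ with $i\ne j$, since it obtains $c_{t,j}$ from above and, if $j>1$,
$\ov{c_{t,j-1}}$ from below.

In (i), propagation first falsifies $C_t$. If $C_t\in\Omega\cup D_0$ we are done.
Otherwise $C_t$ is the resolvent of earlier clauses $C_i\ni x$ and
$C_j\ni\ov x$. Then $c_i$ yields $x$, so $C_j$ is falsified and we obtain
$\ov{c_j}$, a conflict. The same argument for the last inference gives (ii). The
final assertion follows by Lemma \ref{l:rank}(a).
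\end{proof}

The second lemma compares two copies of a circuit. Its dag-like part is
essentially \cite[Lemma 3.5]{Wang}.

\begin{lem}\label{l:twin}
Let the set of clauses $G$ contain two copies of a circuit $B$ of depth at most
$d$. For a literal $\lambda$ of the first copy let $\lambda'$ be the
corresponding literal of the second. Suppose that
$G\vdash_1\ov\lambda\lor\lambda'$ for all input literals $\lambda$. Then for
every literal $\lambda$ of the first copy:
\begin{enumerate}[(i)]
\item an $R$-derivation of $\ov\lambda\lor\lambda'$ from $G$ can be computed in
polynomial time;
\item if $B$ is a formula, so can an $R^*$-derivation;
\item $G\vdash_{d+1}\ov\lambda\lor\lambda'$.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction on depth. A literal $\lambda$ on a gate is defined as a
disjunction or a conjunction of literals $\lambda_1,\dots,\lambda_q$ of smaller
depth. Assume $\lambda$ and $\ov{\lambda'}$. For a disjunction, propagation gives
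all $\ov{\lambda_i'}$. The clauses $\ov{\lambda_i}\lor\lambda_i'$ then give all
$\ov{\lambda_i}$, which falsifies
$\ov\lambda\lor\lambda_1\lor\dots\lor\lambda_q$. The case of a conjunction is
dual.

So $\ov\lambda\lor\lambda'$ has a short derivation that uses each clause
$\ov{\lambda_i}\lor\lambda'_i$ once. This proves (i) and (ii). By Lemma
\ref{l:rank}(a) each layer adds at most one to the rank, which proves (iii).
\end{proof}

\section{Strength of Local Implicit Resolution}\label{s:main}

We recall the encoding of \cite[Section 4]{Wang}, renaming some variables. Let
$\Omega$ have the variables $p_1,\dots,p_m$, let $n\ge m$, and let $|n|$ be the
length of $n$ in binary. A circuit $\beta$ with inputs $x_0,\dots,x_n$ and $|n|$
outputs describes a complete binary tree of height $n$. A branch is a string
$z_1\dots z_n$. Its node at level $i\in\{1,\dots,n\}$ has the address
\[
0^{\,n+1-i}\,1\,z_1\dots z_{i-1}.
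\]
If $\beta$ outputs $j$ on this address, then the node queries $p_j$ and
contributes the literal $p_j^{z_i}$ to the clause of the branch. The answers
falsify this clause, so the answer given for $p_j$ is $\ov{z_i}$. The tree is
correct if the clause of every branch contains a clause of $\Omega$.

The set $\CC(\Omega,\beta)$ says that the branch $z_1\dots z_n$ violates this
condition. For each level $i$ it contains gates $u_{i,0},\dots,u_{i,n}$, which
are constants and copies spelling out the address. It contains a copy $\beta_i$
of $\beta$ with these inputs and with outputs
$w_i=(w_{i,1},\dots,w_{i,|n|})$. Finally it contains the unit clause $\ov\delta$
and the gates
\begin{align*}
s_{i,j,k}&\equiv z_i^{1-k}\lor\bigvee_{r=1}^{|n|}w_{i,r}^{1-\mathrm{bit}(r,j)},
& h_{j,k}&\equiv\bigvee_{i=1}^n\ov{s_{i,j,k}},\\
v_L&\equiv\bigvee_{p_j^k\in L}\ov{h_{j,k}}\quad(L\in\Omega),
& \delta&\equiv\bigvee_{L\in\Omega}\ov{v_L}.
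\end{align*}
Thus $h_{j,k}$ says that $p_j^k$ occurs in the clause of the branch.\footnote{The
upper bounds of this section use wide gates only through unit propagation. They
therefore remain valid if each wide gate is written as a tree of binary gates.}

\begin{defi}[Wang \cite{Wang}]
The tuple $(n,\Omega,\alpha,\beta)$ is an \emph{implicit resolution refutation}
of $\Omega$ if $\alpha$ is an $R$-refutation of $\CC(\Omega,\beta)$.
\end{defi}

The verifier in \cite[Lemma 4.2]{Wang} requires only $m\le n$, and it does not
require the variables queried along a branch to be distinct.

We now describe the circuits that we shall use. Consider a list of $n$
instructions, one for each level. The instruction for level $i$ is either
\[
\text{``query $p_a$''}\qquad\text{or}\qquad
\text{``if $\lambda\lor\lambda'$ query $p_a$, else query $p_b$''},
\]
where $\lambda,\lambda'$ are literals on $z_1,\dots,z_{i-1}$. Let $\lev_i$ be
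the conjunction of literals saying that the address begins with $0^{n+1-i}1$.
For level $i$ we read $z_j$ as the input $x_{n+1-i+j}$. An instruction of the
first kind contributes the term $\lev_i$ with label $a$. One of the second kind
contributes the terms $\lev_i\land\lambda$ and $\lev_i\land\lambda'$ with label
$a$, and the term $\lev_i\land\ov\lambda\land\ov{\lambda'}$ with label $b$.

\begin{defi}
The circuit of such a list has one conjunction gate for each term. Its $r$-th
output is the disjunction of the terms whose label has $r$-th bit $1$. It has no
other gates. We call circuits of this form \emph{local}.
\end{defi}

A local circuit has depth two and size $O(n^2)$.

\begin{lem}\label{l:up}
Unit propagation on $\CC(\Omega,\beta)$ has the following properties.
\begin{enumerate}[(a)]
\item For $L\in\Omega$, it reaches a conflict from $\{h_{j,k}:p_j^k\in L\}$.
\item Let $\beta$ be local, possibly with unused gates added. Suppose that the
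instruction for level $i$ is unconditional, or that $\rho$ contains $\lambda$, or
$\lambda'$, or both $\ov\lambda$ and $\ov{\lambda'}$. Let $p_j$ be the variable
that the instruction then selects. Then propagation derives $h_{j,k}$ from
$\rho\cup\{z_i^k\}$.
\end{enumerate}
\end{lem}
\begin{proof}
In (a) we obtain $\ov{v_L}$ and then $\delta$. In (b), the constant part of the
address falsifies all terms of $\beta_i$ that come from other levels. Among the
terms from level $i$, one with label $j$ becomes true and all those with another
label become false. So $w_i$ is set to the code of $j$. With $z_i^k$ this gives
$\ov{s_{i,j,k}}$ and then $h_{j,k}$.
\end{proof}

The idea of the main proof is as follows. Suppose that along some branch $p_a$
is always answered true and $p_b$ is always answered false. Then the tree can
write any bit onto the branch by choosing which of the two to query, and so it
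can evaluate a circuit gate by gate. Every branch that violates correctness has
such a pair $(a,b)$. The tree does not know which pair it is, so it tries all
candidates.

\begin{thm}\label{t:main}
The following systems are p-equivalent:
\begin{enumerate}[(i)]
\item $ER$;
\item implicit resolution;
\item implicit resolution with $\beta$ local and $\alpha$ tree-like of rank at
most $5$;
\item the system in which a refutation of $\Omega$ is just a local circuit
$\beta$, for some $n\ge m$, such that $\CC(\Omega,\beta)\vdash_5\bot$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{l:kul}, refutations in (iv) can be verified in polynomial time and
(iii) and (iv) are p-equivalent. Also (iii) is a subsystem of (ii).

The p-simulation of (ii) by $ER$ is from \cite{Wang}. We include a proof to show
that it does not depend on the queries being distinct. Given
$(n,\Omega,\alpha,\beta)$, introduce by extension, for $i=1,\dots,n$ in turn, the
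gates $u_{i,0},\dots,u_{i,n}$, the copy $\beta_i$, and
\[
z_i\equiv\bigvee_{j\le m}\bigl([w_i=j]\land\ov{p_j}\bigr),
\]
where $[w_i=j]$ is a conjunction of literals. Then introduce the remaining gates
of $\CC(\Omega,\beta)$. Consider, in this order and for $j\le m$, the clauses
\[
s_{i,j,k}\lor p_j^{1-k},\qquad \ov{h_{j,k}}\lor p_j^{1-k},\qquad v_L,\qquad
\ov\delta .
\]
Each follows in rank $1$ from $\Omega$, the gates and the preceding clauses. We
now have all of $\CC(\Omega,\beta)$, and we append $\alpha$.

It remains to p-simulate $ER$ in (iv). If $\bot\in\Omega$ then any local $\beta$
will do, by Lemma \ref{l:up}(a). Otherwise let $D$ be the circuit that Lemma
\ref{l:normal} computes from the given refutation. List the variables of
$\Omega\cup D$ in topological order as $e_1,\dots,e_s$, with $e_j=p_j$ for
$j\le m$. The all-false and the all-true assignment each falsify a clause of
$\Omega$. So $\Omega$ contains clauses
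\[
L_+=\bigvee_{a\in A}p_a\qquad\text{and}\qquad L_-=\bigvee_{b\in B}\ov{p_b}
\]
with $A$ and $B$ nonempty.

The tree has one block of $s$ consecutive levels for each pair
$(a,b)\in A\times B$. Hence $m\le n\le m^2s$. Write $z_{a,b,j}$ for the variable
$z_i$ of the $j$-th level of block $(a,b)$, and define a substitution by
$\sigma_{a,b}(e_j):=\ov{z_{a,b,j}}$. If $j\le m$, the instruction for this level
is ``query $p_j$''. If $j>m$ and $e_j\equiv l\lor l'$, it is
\[
\text{``if $\sigma_{a,b}(l)\lor\sigma_{a,b}(l')$ query $p_a$, else query $p_b$''.}
\]
Let $\beta$ be the resulting local circuit and put $\CC:=\CC(\Omega,\beta)$.

Fix $(a,b)$ and write $\sigma:=\sigma_{a,b}$ and
$\rho:=\{\ov{h_{a,1}},\ov{h_{b,0}}\}$. We claim that
\begin{equation}\label{e:claim}
\CC,\rho\vdash_1\sigma(C)\qquad\text{for every }C\in\Omega\cup D.
\end{equation}
Assume the negations of the literals of $\sigma(C)$. There are three cases.
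\begin{enumerate}[(1)]
\item $C\in\Omega$. For each $p_j^k\in C$ we have $z_{a,b,j}^k$, so Lemma
\ref{l:up}(b) gives $h_{j,k}$. Lemma \ref{l:up}(a) gives a conflict.
\item $C=e_j\lor\ov l$, where $l$ is one of the two inputs of $e_j$. We have
$\sigma(l)$ and $z_{a,b,j}$. The instruction selects $p_a$, so Lemma
\ref{l:up}(b) gives $h_{a,1}$. This contradicts $\rho$.
\item $C=\ov{e_j}\lor l\lor l'$, where $e_j\equiv l\lor l'$. We have
$\ov{\sigma(l)}$, $\ov{\sigma(l')}$ and $\ov{z_{a,b,j}}$. The instruction selects
$p_b$, so Lemma \ref{l:up}(b) gives $h_{b,0}$. This contradicts $\rho$.
\end{enumerate}
This proves \eqref{e:claim}. Since $\Omega\cup D\vdash_2\bot$, Lemma
\ref{l:rank}(b) gives $\CC,\rho\vdash_3\bot$. In other words,
\[
\CC,\{\ov{h_{a,1}}\}\vdash_3h_{b,0}\qquad\text{for all }a\in A,\ b\in B.
\]
By Lemma \ref{l:up}(a) for $L_-$, the literals $h_{b,0}$ with $b\in B$ together
lead to a conflict. So Lemma \ref{l:rank}(a) gives
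$\CC,\{\ov{h_{a,1}}\}\vdash_4\bot$, that is $\CC\vdash_4h_{a,1}$, for every
$a\in A$. The same step with $L_+$ gives $\CC\vdash_5\bot$.
\end{proof}

Implicit $AC^0$-resolution is defined in \cite{Wang} by requiring $\beta$ to be
an $AC^0$ circuit. By Theorem \ref{t:main} it is p-equivalent to $ER$. The next
corollary shows that its claimed equivalence with $AC^0$-Frege also fails if one
demands $n=m$ and forbids repeated queries.

\begin{cor}\label{c:false}
There are sets of clauses $\Omega_N$ of size $N^{O(1)}$ with the following
properties.
\begin{enumerate}[(i)]
\item For each $d$ there is $\varepsilon>0$ such that, for large $N$, depth $d$
Frege refutations of $\Omega_N$ have size at least $2^{N^\varepsilon}$.
\item $\Omega_N$ has an implicit resolution refutation of size $N^{O(1)}$ in
which $\beta$ is local, $\alpha$ has rank at most $3$, $n$ is the number of
variables of $\Omega_N$, and every branch queries every variable exactly once.
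\end{enumerate}
Hence $AC^0$-Frege does not simulate implicit $AC^0$-resolution.
\end{cor}
\begin{proof}
Let $\Omega$ be the pigeonhole clauses for $N+1$ pigeons and $N$ holes. They have
$ER$-refutations of polynomial size \cite{Cook} and satisfy the lower bound in
(i) \cite{KPW,PBI}. Take $D$ and $e_1,\dots,e_s$ as in the proof of Theorem
\ref{t:main}. Obtain $\Omega_N$ by adding the unit clauses $t_j$ and $\ov{f_j}$
on new variables, for $m<j\le s$. Substituting true for $t_j$ and false for $f_j$
gives back $\Omega$, so (i) holds.

For (ii) use a single block, in which level $j>m$ queries $t_j$ in place of $p_a$
and $f_j$ in place of $p_b$. For each such $j$ append one more level with the
same condition and with $t_j$ and $f_j$ exchanged. Then every branch queries each
variable once. Now \eqref{e:claim} holds with $\rho$ empty: in cases (2) and (3)
the conflict comes from Lemma \ref{l:up}(a) for the new unit clauses. Lemma
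\ref{l:rank}(b) gives rank at most $3$.
\end{proof}

The step that does not carry over to $AC^0$ in \cite{Wang} is the simulation of
implicit resolution by $ER$. To compute the branch followed by an assignment, it
composes $n$ copies of $\beta$, and this does not preserve constant depth.

For arbitrary circuits $\beta$ we can determine the least sufficient rank. The
upper bound combines Lemma \ref{l:normal} with Wang's device of unused gates.

\begin{thm}\label{t:two}
Implicit resolution with unrestricted $\beta$ and with $\alpha$ tree-like of rank
at most $2$ is p-equivalent to $ER$, even if $n=m+1$ and level $i$ always queries
$p_i$. With rank at most $1$, and any $n$ and $\beta$ allowed, it is incomplete.
\end{thm}
\begin{proof}
For the first assertion we need only p-simulate $ER$, and we may assume
$\bot\notin\Omega$. Take $D$ and $c_1,\dots,c_T$ from Lemma \ref{l:normal}. Let
$\beta$ be the local circuit of the instructions ``query $p_i$'', $i\le m+1$,
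together with a copy of $D$ in which $p_j$ is replaced by $\ov{x_{j+1}}$. The
address at level $n$ is $01z_1\dots z_m$. So $\beta_n$ contains a copy of $D$ in
which $p_j$ is the negation of a copy of $z_j$.

Perform the propagations of Lemma \ref{l:normal} in this copy. If one of them
falsifies $L\in\Omega$, it goes on to derive $z_j^k$ for all $p_j^k\in L$, and
reaches a conflict by Lemma \ref{l:up}. Hence
$\CC(\Omega,\beta)\vdash_2\bot$ by Lemma \ref{l:rank}(a).

For the second assertion let $\Omega$ consist of the four clauses
$p_1^k\lor p_2^{k'}$, and let $n$ and $\beta$ be arbitrary. Leave all $z_i$
unassigned and go through the gates of $\CC(\Omega,\beta)$ in topological order.
Make a disjunction true if some input is true, false if all inputs are false, and
leave it unassigned otherwise. Treat conjunctions dually. Every defining clause
is then satisfied or has two unassigned literals.

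No $s_{i,j,k}$ is false. So no $h_{j,k}$ is true, no $v_L$ is false, and $\delta$
is not true. Extend the assignment by making all $v_L$ true and $\delta$ false.
Every clause that mentions these variables is now satisfied, except possibly a
clause $\ov{v_L}\lor\ov{h_{1,k}}\lor\ov{h_{2,k'}}$, which then has two unassigned
literals. Thus every clause of $\CC(\Omega,\beta)$ is satisfied or has two
unassigned literals. By induction, unit propagation derives only literals true in
this partial assignment and never reaches a conflict.
\end{proof}

We leave open whether rank $2$ and depth two can be had together. We also leave
open whether constant depth suffices to p-simulate $ER$ on all sets $\Omega$ when
repeated queries are forbidden.

\section{General Construction}\label{s:gen}

We turn to narrow implicit proofs, introduced in \cite{Kra04} and studied in
\cite{PT}. Here $\beta$ outputs a whole line of the described proof, together
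with the addresses of its premises. We make no claim about the version of
$[P,Q]$ in which $\beta$ describes a computation of an arbitrary Turing machine.

By a \emph{calculus} $Q$ we mean a proof system given by axioms and by rules with
at most two premises, one of which is repetition of a line. Lines are coded by
binary strings, padded to a common length $\ell$. Given $\ell$ and the formula
$\tau$ to be proved or refuted, we must be able to construct circuits $\Ax(X)$
and $\Rl(X,Y_1,Y_2)$ in time polynomial in $\ell$ and $|\tau|$. The first tests
whether $X$ is an axiom, which includes the initial clauses of a refutation. The
second tests whether $X$ follows by a rule from $Y_1$, or from $Y_1$ and $Y_2$.
For equality and lexicographic order we fix the formulas
\[
\Eq(X,Y):=\bigwedge_j(\ov{X_j}\lor Y_j)\land(X_j\lor\ov{Y_j}),\qquad
\Less(u,v):=\bigvee_j\Bigl(\ov{u_j}\land v_j\land
\bigwedge_{i<j}(\ov{u_i}\lor v_i)\Bigr).
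\]

Let $\beta$ map each address $a\in\{0,1\}^n$ to a line and two pointers in
$\{0,1\}^n$. We define a circuit $V$ with input $a$. It contains a copy $\beta_0$
of $\beta$ on input $a$, with line output $X$ and pointer outputs $\pi_1,\pi_2$.
For $r=1,2$ it contains a copy $\beta_r$ on input $\pi_r$, with line output
$Y_r$, and the formula $\Less_r:=\Less(\pi_r,a)$. Its top gates are
\[
\eta\equiv\Eq(X,Y_1)\lor\Rl(X,Y_1,Y_2),\qquad
\theta\equiv\Less_1\land\Less_2\land\eta,\qquad
\delta\equiv\Ax(X)\lor\theta .
\]
Put $\NN_Q(\tau,\beta):=V\cup\{\ov\delta\}$.

\begin{defi}
A \emph{$[P,Q]^\nar$-proof} of $\tau$ is a pair $(\alpha,\beta)$ such that
$\alpha$ is a $P$-refutation of $\NN_Q(\tau,\beta)$ and the line at address $1^n$
is the last line required of a $Q$-proof of $\tau$. We write $[P,Q]^\nar_2$ for
the subsystem in which $\beta$ has depth at most two.
\end{defi}

These conventions differ from those of \cite{PT} only in bookkeeping. There the
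circuit also names the rule used, initial clauses occupy the first addresses,
every line must be well formed, and the last line is checked inside the
correctness formula. To pass to that format one computes the name of the rule,
prepends the initial clauses, and replaces ill-formed strings, which can only be
used in repetitions, by a fixed axiom. The passage back is immediate. Both are
easily verified in $ER$, so for $P=ER$ the two definitions are p-equivalent. Our
statements about weaker $P$ refer to the clauses $\NN_Q$ above.

In the next proof we move the computation of $\beta$ into the address. Related
devices occur in completeness proofs for local search \cite{JPY} and in succinct
encodings by formulas \cite{Vei}. Repeated lines are used as padding in implicit
proofs in \cite{FGPR,PT}. We also spread the \emph{correctness proof} along a
chain of repetitions, one inference for each link, so that each link can be
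checked in small rank.

\begin{thm}\label{t:gen}
Let $Q$ be a calculus.
\begin{enumerate}[(i)]
\item $[ER,Q]^\nar\equiv_p[R,Q]^\nar_2$.
\item If the circuits $\Ax$ and $\Rl$ are formulas, then
$[ER,Q]^\nar\equiv_p[R^*,Q]^\nar_2$.
\item If they have depth at most a constant $d\ge2$, then $[ER,Q]^\nar$ is
p-equivalent to $[R^*,Q]^\nar_2$ with $\alpha$ of rank at most $d+4$. In this
case $\alpha$ can be omitted.
\end{enumerate}
\end{thm}
\begin{proof}
The depth-two systems are subsystems of $[ER,Q]^\nar$. For the other direction
let $(\alpha,\beta)$ be an $[ER,Q]^\nar$-proof of $\tau$. So $\alpha$ is an
$R$-refutation of $V\cup\{\ov\delta\}\cup D$, and $E:=V\cup D$ is a circuit with
input $a$. Let $X^0$ be the line at address $0^n$. It is an axiom, since there is
no smaller address.

Add the literal $\delta$ to every clause of $\alpha$. This gives clauses
$C_1,\dots,C_K$ with $C_K=\{\delta\}$ and
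$E\cup\{C_1,\dots,C_{j-1}\}\vdash_1C_j$ for all $j$. Define sets of clauses
$I_0\subseteq I_1\subseteq\dots\subseteq I_T$ as follows. The set $I_0$ consists
of the defining clauses of $\beta_0$. The first steps add the remaining gates of
$E$, one per step, in topological order. The last $K$ steps add $C_1,\dots,C_K$,
one per step. Thus $I_T$ contains $V$ and the unit clause $\delta$.

\medskip\noindent\emph{The new circuit.}
A new address is a string $(a,c,g)$, in this order, where $a$ has $n$ bits, $c$
has $T$ bits and $g$ has one bit for each gate of $E$. Its \emph{stage}
$t\in\{0,\dots,T\}$ is the number of leading zeros of $c$. Let $\rho_t$ be the
set of literals saying that $c$ begins with $0^t1$, or that $c=0^T$ if $t=T$.

Each variable $x$ of $E$ is stored in a literal $\hat x$ of the address. For an
input, $\hat x$ is the corresponding bit of $a$. For a gate it is the
corresponding bit of $g$ or its negation. We choose the sign so that at the
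all-ones address $\hat x$ has the value of $x$ on input $1^n$. Hats extend to
literals, strings and clauses. Call an address of stage $t$ \emph{good} if it
satisfies $\hat C$ for all $C\in I_t$. Equivalently, an address is good if it
falsifies all the terms
\[
\bad_{t,C}:=\bigwedge\rho_t\land\bigwedge_{l\in C}\ov{\hat l}
\qquad(0\le t\le T,\ C\in I_t).
\]

The circuit $\beta'$ outputs the line $\hat X$ at good addresses and $X^0$ at all
others. It has a gate for each term $\bad_{t,C}$, and bit $j$ of the line is the
gate
\begin{equation}\label{e:line}
\hat X_j\lor\bigvee_{t,C}\bad_{t,C}\quad\text{if }X^0_j=1,\qquad\qquad
\hat X_j\land\bigwedge_{t,C}\ov{\bad_{t,C}}\quad\text{if }X^0_j=0.
\end{equation}
The pointers at an address $(a,c,g)$ of stage $t$ are as follows.
\begin{enumerate}[$-$]
\item If $t<T$, both pointers are $(a,\,0^{t+1}1^{T-t-1},\,g')$. If $I_{t+1}$
adds a gate $e$, then $g'$ is $g$ with the stored value of $e$ recomputed from the
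stored values of its inputs. Otherwise $g'=g$.
\item If $t=T$, pointer $r$ is $(\hat\pi_r,\,1^T,\,g')$. Here $g'$ stores for each
gate of $\beta_0$ the value that $g$ stores for the corresponding gate of
$\beta_r$. Elsewhere $g'$ agrees with $g$.
\end{enumerate}
At stage $t$ each pointer bit $o$ is thus a function $f_t$ that is a constant, a
literal, a conjunction of literals or a disjunction of literals. View $f_t$ as a
DNF. We compute $o$ as the disjunction of the terms $\bigwedge\rho_t\land M$, over
all $t$ and all terms $M$ of $f_t$.

The circuit $\beta'$ has depth two and is computed in polynomial time. The
all-ones address has stage $0$, is good, and carries the line that $\beta$ outputs
at $1^n$. It remains to refute $F:=\NN_Q(\tau,\beta')$. We mark the gates of $F$
with primes. We write $\hat x^{(r)}$ for the literal that stores $x$ in pointer
$r$ of $\beta'_0$, which is the input of $\beta'_r$.

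Fix a stage $t$ and assume $\rho_t$. Propagation falsifies all terms of
$\beta'_0$ that belong to other stages. After this, each pointer bit $o$ of
$\beta'_0$ supports all the propagation steps and conflicts of the gate
$o\equiv f_t$. In particular, values pass in both directions between a literal
and its copy in a pointer.

\medskip\noindent\emph{Step 1: the address is good.}
Assume a term $\bad_{t',C}$ of $\beta'_0$. By \eqref{e:line}, propagation sets the
line $X'$ to $X^0$. It then evaluates $\Ax'$ to true and derives $\delta'$, a
conflict. So the negation of each of these terms follows in rank $1$, and we add
all these negations to our assumptions. For $C\in I_t$, the long defining clause
of $\bad_{t,C}$ now reduces to $\hat C$. Hence the clauses $\hat C$, $C\in I_t$,
are available for propagation.

\medskip\noindent\emph{Step 2: the pointers are good.}
Let $r\in\{1,2\}$. Propagation fixes the stage of pointer $r$ to be $t^+$, where
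$t^+=t+1$ if $t<T$ and $t^+=0$ if $t=T$. This falsifies the terms $\bad_{t',C}$ of
$\beta'_r$ with $t'\ne t^+$. Now assume a term $\bad_{t^+,C}$ of $\beta'_r$.
Propagation falsifies $\hat C^{(r)}$, and it reaches a conflict in each of the
possible cases.
\begin{enumerate}[(1)]
\item $t<T$ and $C\in I_t$. If $I_{t+1}$ adds a gate, that gate does not occur in
$C$. So all variables of $C$ are copied, and $\hat C$ is falsified.
\item $t<T$ and $C$ is a defining clause of the gate $e$ added by $I_{t+1}$. The
inputs of $e$ are copied, and $\hat e^{(r)}$ is computed from their stored values
by the same gate. So a defining clause of that gate is falsified.
\item $t<T$ and $C$ is the clause $C_j$ added by $I_{t+1}$. All variables are
copied, so $\hat C_j$ is falsified. We get a conflict because $I_t\vdash_1C_j$.
\item $t=T$, so that $C$ is a clause of $\beta_0$. By the definition of the
pointer, propagation falsifies $\hat C_*$, where $C_*\in I_T$ is the corresponding
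clause of $\beta_r$.
\end{enumerate}
Let $\rho_t^*$ consist of $\rho_t$ and the negations of all the terms $\bad$ in
all three copies of $\beta'$. We have derived these literals from $\rho_t$ one
after another, each in rank $1$. Under $\rho^*_t$ the gates \eqref{e:line} make
$X'$ a copy of $\hat X$, and $Y'_r$ a copy of $\hat X^{(r)}$.

\medskip\noindent\emph{Step 3: the case $t<T$.}
The pointers leave $a$ and the stored gates of $\beta_0$ unchanged. So each binary
disjunction in $\Eq'$ follows in rank $1$. The same holds for each disjunction
$\ov{u_i}\lor v_i$ in $\Less'_r$ with $i\le n$. Add all these gates to the
assumptions. Propagation now makes $\Eq'$ true. It also makes $\Less'_1$ and
$\Less'_2$ true, through the disjunct for bit $t+1$ of $c$. It then derives
$\delta'$, a conflict. By Lemma \ref{l:rank}(a), Steps 1--3 give
$F,\rho_t\vdash_2\bot$.

\medskip\noindent\emph{Step 4: the case $t=T$.}
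Let $G$ be the restriction of $F$ by $\rho^*_T$. By Step 1 it contains the stored
copy of $V$ and the unit clause $\hat\delta$. In $G$, values propagate in both
directions between $X'$ and $\hat X$, between $Y'_r$ and $\hat Y_r$, and between
the first $n$ bits of pointer $r$ and $\hat\pi_r$.

Let $\lambda$ be the output in $V$ of $\Ax$, of $\Eq$, of $\Rl$, or of one of the
$n$ disjuncts of $\Less_1$ or $\Less_2$. Let $\lambda'$ be its counterpart in
$F$; for $\Less_r$ these are the first $n$ disjuncts of $\Less'_r$. Then
$\hat\lambda$ and $\lambda'$ are the outputs of two copies of one circuit, and
these copies satisfy the hypothesis of Lemma \ref{l:twin} in $G$. Let $H$ be the
set of all the clauses
\[
\ov{\hat\lambda}\lor\lambda'\lor\bigvee_{l\in\rho_T^*}\ov l .
\]

We propagate on $F\cup H$ from $\rho^*_T$. From $\ov{\delta'}$ we get
$\ov{\theta'}$ and $\ov{\Ax'}$. By $H$ the stored $\Ax$ is false. So $\hat\delta$
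gives $\hat\theta$, and hence $\hat\eta$ and the stored $\Less_1$ and $\Less_2$.
If we assume $\ov{\Less'_r}$, then $H$ falsifies every disjunct of the stored
$\Less_r$, a conflict. So $\Less'_1$ and $\Less'_2$ follow in rank $1$. With these
two literals added, $\ov{\theta'}$ gives $\ov{\eta'}$, and hence $\ov{\Eq'}$ and
$\ov{\Rl'}$. By $H$ the stored $\Eq$ and $\Rl$ are false, which contradicts
$\hat\eta$. By Lemma \ref{l:rank}(a), Steps 1, 2 and 4 give
$F\cup H,\rho_T\vdash_2\bot$.

\medskip\noindent\emph{Conclusion.}
Query the bits of $c$ until the first $1$ appears, and attach the tree for the
stage found. This shows that $F\cup H\vdash_3\bot$. By Lemma \ref{l:kul} we can
compute an $R^*$-refutation of $F\cup H$ in polynomial time.

Apply Lemma \ref{l:twin} in $G$ and restore the literals deleted by the
restriction. This gives polynomial size $R$-derivations of the clauses of $H$ from
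$F$, which proves (i). Under the hypothesis of (ii) these derivations are
tree-like, and we attach a fresh copy at each leaf that needs one. Under the
hypothesis of (iii) we have $F\vdash_{d+1}C$ for all $C\in H$, since $\Eq$ and the
disjuncts of $\Less$ have depth at most two. Then Lemma \ref{l:rank}(b) gives
$F\vdash_{d+4}\bot$, and by Lemma \ref{l:kul} the verifier can find the refutation
itself.
\end{proof}

Let $G_i$ be the sequent calculus for $\Sigma^q_i$ quantified propositional
formulas, as formulated in \cite{PT}, regarded as a proof system for
quantifier-free tautologies. By \cite[Theorem 1.1 and Lemma 3.1]{PT},
\[
G_1\equiv_p[ER,R]^\nar\qquad\text{and}\qquad
G_{i+1}\equiv_p[ER,G_i]^\nar\quad(i\ge1).
\]
The first equivalence is also \cite[Theorem 1.1]{FGPR}.

For resolution we code a clause by the characteristic vector of its literals. Then
$\Ax$ is a DNF with one term for each initial clause. The test $\Rl$ is a
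disjunction of CNFs, one for weakening and one for each choice of the resolved
variable, because after this choice it is a conjunction of conditions on at most
three bits each. So Theorem \ref{t:gen}(iii) applies with $d=3$. Theorem
\ref{t:gen}(i) applies to $G_i$, where repetition is a special case of weakening.

\begin{cor}\label{c:G}\leavevmode
\begin{enumerate}[(i)]
\item $G_1\equiv_p[R^*,R]^\nar_2$. This remains true when $\alpha$ must have rank
at most $7$, in which case it can be omitted.
\item $G_{i+1}\equiv_p[R,G_i]^\nar_2$ for every $i\ge1$.
\end{enumerate}
\end{cor}

\end{document}
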